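# Rates of convergence of regularized boosting when the Bayes classifier is a vote

Claude

*Autonomous unpublished manuscript*

We study how fast regularized boosting approaches the Bayes risk when structure is assumed of the Bayes classifier, and not of the posterior probability. For a base class of finite VC dimension and dual VC dimension $v$, we prove that every Boolean function of $k$ base classifiers is a linear combination of trees with $v$ splits. The total weight is polynomial in $k$, with degree depending on the class. Boosting these trees with the hinge cost and a validated threshold therefore matches the best such function, for every distribution, up to terms of order $\mathrm{poly}(k)/\sqrt n$ and $\sqrt{\ln n/n}$.

Smooth costs behave very differently. If the Bayes classifier is such a function and the noise is bounded, they achieve the rate $1/\ln\ln n$. For the logit cost and axis-parallel trees in dimension at least two, no choice of the regularization parameter does better in the worst case. With fewer than $d$ halfspace splits in $\mathbb R^d$, the hinge, logit and exponential costs have no uniform rate at all.

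## 1. Introduction

Lugosi and Vayatis [16] showed that one obtains a consistent classifier by minimizing a convex cost over combinations of base classifiers whose total weight $\lambda$ grows slowly with the sample size. They asked how far minimizing a cost can replace minimizing the probability of error, and they left the choice of the cost open.

The natural hypothesis for such a method, and the one named in their abstract, is that the *Bayes classifier* is close to a vote of base classifiers. The hypothesis of their theorem concerns the *minimizer of the expected cost*, which in all their examples is a multiple of the log-odds. The rates of Blanchard, Lugosi and Vayatis [6] and of Bartlett, Jordan and McAuliffe [3] also depend on how well the minimal cost is approximated. Yet the log-odds may be arbitrarily rough while the decision boundary is very simple.

This paper asks which rates follow from the hypothesis on the Bayes classifier. The answer depends on the cost and on the number $q$ of base classifiers that may interact in one weak learner. We take as weak learners the trees with $q$ splits. The critical value of $q$ is the dual VC dimension $v$ of the base class, which is $d$ for both stumps and halfspaces in $\mathbb R^d$. There are three regimes.

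- If $q\ge v$ and the cost is the hinge, an oracle inequality holds for the probability of error itself, for every distribution and without any denseness assumption (Theorem 2). For a fixed base class the method runs in polynomial time.
- If $q\ge v$ and the cost is smooth, then under bounded noise a validated choice of $\lambda$ gives the rate $1/\ln\ln n$ (Theorem 3). This is exact for the logit cost and axis-parallel trees with $d+1$ leaves, $d\ge 2$, even if an oracle chooses $\lambda$ (Theorem 4).
- If the splits are halfspaces and $q<d$, the worst-case excess error does not tend to zero. This happens even for one fixed vote whose labels are flipped with constant probability (Theorem 5).

Both upper bounds rest on a polynomial representation theorem valid for all VC classes (Theorem 1).

The limitations of convex costs over a fixed linear space are well known. Long and Servedio [15] showed that random label noise can defeat them. Ben-David, Loker, Srebro and Sridharan [5] showed that they lose a factor of the order of the inverse margin. Mansour, Nock and Williamson [17] observed that richer models escape the example of [15]. Our lower bounds build on the mechanism of [15], but they apply to models rich enough to be universally consistent, and to all $\lambda$ at once. For limits of boosting an unstructured weak learner under bounded noise, see [10].

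On the positive side, Breiman [8] proved that axis-parallel trees with $d+1$ leaves are complete. Ben-David, Bshouty and Kushilevitz [4] gave polynomial-time algorithms for learning a target that is a Boolean combination of concepts of fixed VC dimension. Alon, Gonen, Hazan and Moran [1] studied boosting over such classes in the realizable case. Theorem 2 makes no assumption on the labels.

Section 2 fixes the notation. Section 3 proves the representation theorem, and Section 4 derives the oracle inequality. Section 5 treats smooth costs, and Section 6 treats smaller trees. Two lemmas are proved in the Appendix.

## 2. Setup and notation

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathcal X\times\{-1,1\}$. Write $P$ for their law, $P_n$ for the empirical measure, and $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. A function $f$ defines the classifier $g_f$, equal to $1$ where $f>0$ and to $-1$ elsewhere. Its probability of error is $L(f)$, and $L^*$ is the Bayes risk. We make the usual measurability assumptions.

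The base class $\mathcal C$ consists of functions $\mathcal X\to\{-1,1\}$ and has VC dimension $1\le V<\infty$. Its *dual VC dimension* $v$ is the largest $j$ such that some $j$ members of $\mathcal C$ jointly take all $2^j$ sign patterns. We assume $v\geq1$. Assouad [2] showed that $v<2^{V+1}$.

Let $\mathcal T_q$ be the class of decision trees with at most $q$ splits from $\mathcal C$ and leaves labelled $\pm1$. It is symmetric and contains the constants. Its VC dimension and dual VC dimension are bounded in terms of $V$ and $q$. Let $\mathcal F_q$ be its convex hull.

For a convex cost $\phi$, put
$$A(f)=\mathbb E\,\phi(-Yf(X)),\qquad A_n(f)=\frac1n\sum_{i=1}^n\phi(-Y_if(X_i)).$$
*Regularized boosting* returns a minimizer $\widehat f_n^\lambda$ of $A_n$ over $\lambda\mathcal F_q$. A minimizer exists because the trees take finitely many patterns on the sample.

The *validated classifier* $g_n$ is defined as follows. Compute the minimizers on the first half of the data, for all $\lambda\in\{1,2,4,\dots\}$ with $\lambda\le n$. Keep the one with the fewest errors on the second half. The classifier $\tilde g_n$ is defined in the same way, except that the second half chooses among all shifts $\widehat f^\lambda-z$, $z\in[-1,1]$.

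The *hinge cost* is $\phi(x)=\max(0,1+x)$. The other costs we consider satisfy the following condition.

**Assumption 1.** *The function $\phi$ is convex, differentiable and strictly increasing, with $\phi(0)=1$ and $\phi(-\infty)=0$.*

This covers the three costs of [16]: the exponential $e^x$, the logit $\log_2(1+e^x)$, and the function $\psi$ equal to $e^x$ for $x<0$ and to $1+x$ otherwise. We write $\sigma=\phi'(0)>0$, and $[x]$ for the truncation of $x$ to $[-1,1]$.

Constants $c,C>0$ may change from line to line. Through Section 4 they depend only on $V$ and $q$. Afterwards they may also depend on the cost and on the fixed parameters of each statement, but never on $n$ or $\lambda$.

We use four standard facts.

**(F1)** If $\Psi_1,\Psi_{-1}$ are $1$-Lipschitz and vanish at $0$, then
$$\mathbb E\sup_{f\in\lambda\mathcal F_q}\bigl|(P_n-P)\Psi_Y(f(X))\bigr|\le C\lambda/\sqrt n .$$
This is the argument of [16, Lemma 2], with the chaining bound for VC classes [20] in the last step.

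**(F2)** For $0<\epsilon\le1$, every $f\in\mathcal F_q$ is uniformly within $\epsilon$ of an average of at most $C/\epsilon^2$ trees. To see this, sample trees according to their weights and apply the same chaining bound to the dual class.

**(F3)** In expectation, $g_n$ and $\tilde g_n$ are within $C\sqrt{\ln n/n}$ of the best of their candidates. This is the Vapnik–Chervonenkis inequality.

**(F4)** (Haussler [13].) Suppose $j$ members of $\mathcal C$ pairwise disagree with probability at least $\delta$ under some distribution. Then $j\le e(V+1)(2e/\delta)^V\le(30/\delta)^V$.

## 3. Representation of votes

Classifiers $g_1,\dots,g_k\in\mathcal C$ divide $\mathcal X$ into cells, one for each sign pattern that occurs. By Sauer's lemma there are at most $(k+1)^v$ cells. Set $\nu=21Vv$.

**Theorem 1.** *Let $g_1,\dots,g_k\in\mathcal C$ define $m$ cells. Every function $f:\mathcal X\to[-1,1]$ that is constant on each cell belongs to $m^{21V}\mathcal F_v$, and hence to $(k+1)^\nu\mathcal F_v$.*

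REMARK. (SIZE OF THE WEIGHT.) Some power of $m$ is needed. If all $\pm1$-valued functions on the cells lie in $\lambda\mathcal F_v$, then the Rademacher average over one point per cell gives $1\le C\lambda/\sqrt m$. We have not optimized the exponent.

REMARK. (EARLIER WORK.) It is known that $f$ is a polynomial of degree $v$ in the $g_i$; see Gurvits [12] and Smolensky [19]. Lemma 1 below is their argument with the weights recorded, and by itself it gives a bound exponential in $k$. For arbitrary set systems, quasi-polynomial representations of higher degree follow from Wigderson and Yehudayoff [21] and from Goaoc, Matoušek, Paták, Safernová and Tancer [11]. For semialgebraic classes, cell decompositions give polynomial weight with trees of some bounded size. Theorem 1 needs no geometry.

The proof has two steps, linked by a norm that charges for degree. Let $\theta=2(v+1)\le2^{V+2}$. For a multilinear polynomial $\Pi(z)=\sum_Ia_I\prod_{i\in I}z_i$ on $\{-1,1\}^k$, put
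$$\|\Pi\|_\theta=\sum_I|a_I|\,\theta^{|I|}.$$
This norm is submultiplicative.

**Lemma 1.** *For every such polynomial, $\Pi(g_1,\dots,g_k)\in\|\Pi\|_\theta\,\mathcal F_v$.*

PROOF. We show by induction on $|I|$ that $g_I=\prod_{i\in I}g_i$ lies in $\theta^{|I|}\mathcal F_v$.

If $|I|\le v$, then $g_I$ is a signed sum of $2^{|I|}\le\theta^{|I|}$ indicators of sets $\{g_i=s_i,\ i\in I\}$. Each indicator equals $(1+T)/2$ for some $T\in\mathcal T_v$.

If $|I|>v$, choose $J\subset I$ of size $v+1$ and a pattern $(s_i)_{i\in J}$ that never occurs. Then $\prod_{i\in J}(1+s_ig_i)=0$ on $\mathcal X$. Expanding and multiplying by $g_I$ gives
$$g_I=-\sum_{\emptyset\ne U\subset J}\Bigl(\prod_{i\in U}s_i\Bigr)g_{I\setminus U}.$$
By induction, the right side has weight at most $\theta^{|I|}\bigl((1+1/\theta)^{v+1}-1\bigr)\le\theta^{|I|}(\sqrt e-1)$. ∎

The second step is the main one. We replace each classifier by its disagreement with a nearby one, as in the spanning trees of Chazelle and Welzl [9]. The sets of disagreement shrink fast enough to support a recursion of the kind used in [21], at only polynomial cost.

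**Lemma 2.** *Let $S$ be a nonempty set of sign patterns taken by $(g_1,\dots,g_k)$. Every $f:S\to[-1,1]$ agrees on $S$ with a polynomial $\Pi$ such that $\|\Pi\|_\theta\le|S|^{21V}$.*

PROOF. We use induction on $|S|$. For $|S|=1$, take a constant. Otherwise let $\mu$ be uniform on $S$, put $z_0=1$, and define
$$\rho(z_i,z_j)=\min\bigl(\mu\{z_i\ne z_j\},\ \mu\{z_i\ne-z_j\}\bigr)\le1/2 .$$
Reorder $z_1,\dots,z_k$ greedily, so that $z_j$ maximizes $\delta_j=\min_{0\le i<j}\rho(z_i,z_j)$ among the coordinates not yet chosen. The $\delta_j$ are nonincreasing, so $z_1,\dots,z_j$ pairwise disagree with probability at least $\delta_j$. Apply (F4) with one point of $\mathcal X$ for each pattern in $S$. When $\delta_j>0$, it gives $j\le(30/\delta_j)^V\le\delta_j^{-6V}$. Hence
$$\delta_j^{21V}\le j^{-2}\,2^{-9V}.\tag{1}$$

For each $j$, choose $i(j)<j$ and a sign $s_j$ so that the $\{0,1\}$-valued function
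$$y_j=\frac{1-s_jz_jz_{i(j)}}2$$
has mean $\delta_j$. Then $\|y_j\|_\theta\le\theta^2$, and $S_j=\{z\in S:y_j=1\}$ has $\delta_j|S|\le|S|/2$ elements.

The values $y_1,\dots,y_k$ determine $z$, so at most one point of $S$ lies in no $S_j$. Let $a$ be the value of $f$ at that point, or $0$ if there is none. On $S_j$, define $f_j(z)=f(z)-a$ if $j$ is the first index with $y_j(z)=1$, and $f_j(z)=0$ otherwise.

Since $|f_j|\le2$, induction gives a polynomial $\Pi_j$ that agrees with $f_j$ on $S_j$ and has $\|\Pi_j\|_\theta\le2|S_j|^{21V}$. Take $\Pi_j=0$ if $S_j$ is empty. Then $\Pi=a+\sum_jy_j\Pi_j$ agrees with $f$ on $S$. By (1),
$$\|\Pi\|_\theta\le1+2\theta^2|S|^{21V}\sum_j\delta_j^{21V}\le1+2^{6-7V}|S|^{21V}\le|S|^{21V}.\qquad∎$$

PROOF OF THEOREM 1. Apply Lemma 2 to the set of all $m$ patterns, and then apply Lemma 1. ∎

## 4. An oracle inequality for the probability of error

Let $L_k$ be the infimum of $L(g)$ over all classifiers $g$ that are functions of $k$ members of $\mathcal C$. These include all weighted votes of $k$ base classifiers.

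**Theorem 2.** *Let $\phi$ be the hinge cost and let $q\ge v$. For every distribution and every $n\ge2$,*
$$\mathbb EL(\tilde g_n)\le\inf_{k\ge1}\left\{L_k+C\frac{(k+1)^\nu}{\sqrt n}\right\}+C\sqrt{\frac{\ln n}n},$$
*and*
$$\mathbb EL(g_n)-L^*\le\inf_{k\ge1}\left\{2(L_k-L^*)+C\frac{(k+1)^\nu}{\sqrt n}\right\}+C\sqrt{\frac{\ln n}n}.$$

REMARK. (DENSENESS ASSUMPTION.) Both classifiers are consistent as soon as the Bayes classifier is a limit in probability of votes. Nothing else is required of $\eta$.

REMARK. (MARGIN BOUNDS.) Approximate $f\in\mathcal F_1$ within $\gamma$ by means of (F2). The first inequality then gives
$$\mathbb EL(\tilde g_n)\le\inf_{f\in\mathcal F_1,\ 0<\gamma\le1}\left\{\mathbb P\{Yf(X)\le\gamma\}+\frac{C}{\gamma^{2\nu}\sqrt n}\right\}+C\sqrt{\frac{\ln n}n}.$$
Thus convex minimization attains the best margin error of any vote, in the sense of [18], with leading constant one. The price is a larger power of $1/\gamma$ in the remainder.

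REMARK. (COMPUTATION.) One call to a routine minimizing the training error over $\mathcal C$ decides whether a labelling of $X_1,\dots,X_i$ occurs. Extending labellings one point at a time lists all patterns of $\mathcal C$ on the sample in at most $2n(n+1)^V$ calls. Each $\widehat f^\lambda$ then solves a linear program with $O(n^{Vq})$ variables. The exponent grows with $V$ but does not depend on $k$ or $\gamma$.

PROOF OF THEOREM 2. Let $g$ be a classifier that is a function of $k$ base classifiers. Let $\lambda$ be the least power of two with $\lambda\ge(k+1)^\nu$. If $\lambda>n$, the bounds for this $k$ are trivial. Otherwise $g\in\lambda\mathcal F_q$ by Theorem 1, and $A(g)=2L(g)$. By (F1),
$$\mathbb EA(\widehat f^\lambda)\le2L(g)+C\lambda/\sqrt n .$$

As in [14], average over a uniform threshold $z\in[-1,1]$. For any $f$,
$$\inf_zL(f-z)\le\tfrac12\mathbb E\bigl(1-Y[f(X)]\bigr)\le\tfrac12A(f).$$
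With (F3), this proves the first inequality.

For the second, use Zhang's inequality [22],
$$A(f)-2L^*\ge\mathbb E\bigl(|2\eta-1|-(2\eta-1)[f]\bigr)\ge L(f)-L^*,$$
and then (F3). ∎

## 5. Cost functions

Let $\mathcal P(k,h)$ be the set of distributions for which some classifier $g^*$, a function of $k$ members of $\mathcal C$, satisfies
$$(2\eta(X)-1)\,g^*(X)\ge h\quad\text{almost surely}.$$
Then $g^*$ is the Bayes classifier and the noise is bounded. On this set, Theorem 2 gives the hinge cost an excess error of order at most $\sqrt{\ln n/n}$. The next two results describe what happens with the costs of [16].

**Theorem 3.** *Let $\phi$ satisfy Assumption 1 and let $q\ge v$. For all $k\ge1$, $0<h\le1$ and $n\ge3$,*
$$\sup_{P\in\mathcal P(k,h)}\bigl(\mathbb EL(g_n)-L^*\bigr)\le\frac C{\ln\ln n}.$$

**Theorem 4.** *Let $\mathcal C$ be the decision stumps on $\mathbb R^d$, $d\ge2$, and let $q\ge1$. Let $\phi$ satisfy Assumption 1, with $\phi'$ growing at most exponentially. There are $k$ and $h>0$ with the following property. For all large $n$ there is $P\in\mathcal P(k,h)$ under which, with probability at least $1/2$,*
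$$L(\widehat f_n^\lambda)-L^*\ge\frac{c}{\phi'(C\ln\ln n)\,\ln\ln n}\qquad\text{for all }\lambda>0\text{ and all minimizers.}$$
*For a single value $\lambda=\lambda_n$ fixed in advance, $P$ can be chosen so that the right side is replaced by $c$. The Bayes classifier is a vote of stumps that does not depend on $n$.*

REMARK. (THE THREE COSTS.) The logit cost and $\psi$ have bounded derivatives. For them, with $q\ge d\ge2$, the worst-case rate is exactly $1/\ln\ln n$ once $k$ is large enough and $h$ small enough. For the exponential cost our bounds are $(\ln n)^{-C}$ and $1/\ln\ln n$, and we do not know the exact order.

REMARK. (THE CHOICE OF $\lambda$.) By the second statement of Theorem 4, the prescribed sequences $\lambda_n$ of [16, Theorem 1] give no uniform rate on $\mathcal P(k,h)$. Some dependence on the data is necessary.

The idea of Theorem 3 is that a function with many wrong signs can be improved after raising its weight to a fixed power. The total possible improvement is bounded, and the weight can be raised in this way about $\ln\ln n$ times. A similar telescoping argument over network sizes appears in [7].

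PROOF OF THEOREM 3. For $t>0$, put $\alpha=(\phi(t)+\phi(-t))/2$ and $\beta=(\phi(t)-\phi(-t))/2$. The derivative of $\alpha-\beta h$ at $t=0$ is $-h\sigma$. We may therefore fix $t$ with $a:=1-\alpha+\beta h>0$. Let $\epsilon=\min(1,a/(4\sigma))$.

Take $\lambda\ge1$ and $f\in\lambda\mathcal F_q$. By (F2), some function $\bar f$ of at most $C\lambda^2$ base classifiers satisfies $|f-\bar f|\le\epsilon$. The set $W=\{g^*\bar f\le\epsilon\}$ contains $\{g_f\ne g^*\}$, and $g^*f\le2\epsilon$ on $W$.

The functions $\mathbb I_W$, $\mathbb I_Wg^*$ and $\mathbb I_WT$, for $T\in\mathcal T_q$, each depend on at most $C\lambda^2$ base classifiers. By Theorem 1 they lie in $C\lambda^{2\nu}\mathcal F_q$. Hence there is a power of two $\lambda_0\ge2$ such that, for $\lambda\ge\lambda_0$, the functions $\mathbb I_W$, $\mathbb I_Wg^*$, $\mathbb I_Wf$ and
$$f^+=f-\mathbb I_Wf+t\,\mathbb I_Wg^*$$
all lie in $\lambda^{2\nu+2}\mathcal F_q$.

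Convexity and positivity give $\phi(x)\ge1+[\sigma x]$. Therefore $A_n(f)-A_n(f^+)\ge P_nG$, where
$$G=(1-\alpha)\mathbb I_W+\beta Y\mathbb I_Wg^*-Y[\sigma\mathbb I_Wf].$$
On $W$, the conditional mean of $G$ given $X$ is at least $1-\alpha+\beta h-2\sigma\epsilon\ge a/2$. Off $W$, $G$ vanishes. Thus
$$PG\ge\frac a2P(W)\ge\frac a2\bigl(L(f)-L^*\bigr).$$

Set $\lambda_{j+1}=\lambda_j^{2\nu+2}$, and let $J$ be the largest index with $\lambda_J\le n^{1/4}$. We may assume that $n$ is large, so that $J\ge c\ln\ln n$. Let $\xi$ be the supremum of $|(P_n-P)G|$ over all $G$ arising from $\lambda_0,\dots,\lambda_{J-1}$. Applying (F1) to each of the three terms of $G$ gives $\mathbb E\xi\le Cn^{-1/4}$.

For $j<J$ we have shown that
$$\frac a2\bigl(L(\widehat f_n^{\lambda_j})-L^*\bigr)\le A_n(\widehat f_n^{\lambda_j})-A_n(\widehat f_n^{\lambda_{j+1}})+\xi .$$
The differences on the right sum to at most $A_n(0)=1$. So the best of these $J$ classifiers has expected excess error at most $C/J+Cn^{-1/4}$. All $\lambda_j$ are powers of two. Apply this bound to the first half of the data and use (F3). ∎

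For the lower bound, we build a distribution from several parts, each of which defeats one range of $\lambda$. All distributions below have finite support. In Lemmas 3–5, $\phi$ is the hinge cost or satisfies Assumption 1. Given a minimizer $f=\widehat f_n^\lambda$, write $Z=-Yf(X)$ and $u=Y\phi'(Z)$. For the hinge cost, $\phi'(Z)$ denotes subgradients that satisfy the optimality condition.

**Lemma 3.** *We have $|P_n(uf_0)|\le1/\lambda$ for all $f_0\in\mathcal F_q$, and $P_n\bigl(\phi'(Z)\mathbb I_{[Z>z]}\bigr)\le1/z$ for all $z>0$.*

PROOF. Optimality gives $\lambda P_n(uf_0)\le P_n(uf)$. By convexity,
$$uf=-Z\phi'(Z)\le\phi(0)-\phi(Z)\le1.$$
The first claim follows because $\mathcal F_q$ is symmetric. Taking $f_0=0$ gives $P_n(Z\phi'(Z))\le0$. The negative part of $Z\phi'(Z)$ is at most $1$, so its positive part has empirical mean at most $1$. This gives the second claim. ∎

The next lemma deals with large $\lambda$.

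**Lemma 4.** *Fix $a,a'>0$ and $0<p<1/2$. Suppose the support contains $n$ points, each of mass $a/n$ and with $\eta=p$. Suppose the indicator of each of them agrees on the support with a member of $\mathcal F_q$. Then, with probability tending to one, $L(\widehat f_n^\lambda)-L^*\ge c$ for all $\lambda\ge a'n$ and all minimizers.*

PROOF. Fix an integer $j>1/(a'\sigma)$. Consider one of these points $x$ that is sampled exactly $j$ times, always with label $1$. If $f(x)\le0$, then $P_n(u\mathbb I_{\{x\}})\ge j\sigma/n>1/\lambda$, contrary to Lemma 3. So $g_f$ differs from the Bayes classifier at $x$.

The expected fraction of such points tends to $e^{-a}(ap)^j/j!>0$. Changing one observation changes their number by at most two. The bounded differences inequality completes the proof. ∎

Call $p\in(0,1/2)$ *admissible* if $Q(z)=p\phi(-z)+(1-p)\phi(z)$ has a unique minimizer. Every $p$ is admissible for the hinge cost, for $\psi$ and for strictly convex costs. Under Assumption 1, a minimizer satisfies $p/(1-p)=\phi'(z)/\phi'(-z)$. Different values of $p$ thus have disjoint intervals of minimizers, and all but countably many are admissible.

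A family of $K$ *blocks of order $r$* is a set of distinct points $x_{i,s}$, with $1\le i\le K$ and $s\in\{-1,1\}^r$. The point with $s=(1,\dots,1)$ is the *corner* of block $i$, and the other points are *heavy*. Put
$$\Delta_if=\sum_ss_1\cdots s_r\,f(x_{i,s}).$$

**Lemma 5.** *Fix $r\ge1$, $B\ge1$ and an admissible $p$. There are $\kappa\in(0,1/2)$, $c_1>0$ and $M$ with the following property. Consider $K$ blocks of order $r$, with $M\le K\le n/M$, such that $\sum_i|\Delta_iT|\le B$ for all $T\in\mathcal T_q$. Suppose the heavy points have $\eta=p$ and equal masses, with total at least $1-\kappa$. Then, with probability at least $0.9$, every minimizer with $\lambda\le c_1K$ is negative at no fewer than half of the corners.*

The intermediate values of $\lambda$ are handled by grids. A *grid of size $K$ and weight $\omega$* is a translate of the planar set
$$\{(2i+s_1,\,2j+s_2):\ 1\le i,j\le K,\ s\in\{0,1\}^2\}$$
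that shares no first or second coordinate with any other point of the support. We call $s$ the type of a point. Masses and posterior probabilities depend on a constant $h_0$, as follows.

| type | mass of each point | $\eta$ |
|---|---|---|
| $00$ | $\omega/K^2$ | $0$ |
| $01$ and $10$ | $\omega/K^2$ | $(1-h_0)/2$ |
| $11$ | $h_0\omega/K^2$ | $0$ |

The Bayes label is $-1$ throughout the grid. A smooth cost asks for a very negative value at type $00$ and for values near zero at types $01$ and $10$. An additive function of weight about $K$ provides these values, but it is positive at type $11$. Correcting that sign takes weight about $K^2$.

**Lemma 6.** *Let $\mathcal C$ be the stumps and let $\phi$ satisfy Assumption 1. There are $h_0,c_2\in(0,1)$, depending only on $\phi$ and $q$, with the following property. Put*
$$\zeta(\omega)=\frac{c_2\omega}{4\max\{1,\phi'(2/(c_2\omega))\}},\qquad D=\sum_{x\in\text{grid}}\ \sum_{y=\pm1}|P_n(x,y)-P(x,y)|.$$
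*If $D\le\zeta(\omega)$, then every minimizer with $K/(c_2\omega)\le\lambda\le c_2K^2$ has excess error at least $h_0\zeta(\omega)$.*

Lemmas 5 and 6 are proved in the Appendix.

PROOF OF THEOREM 4. Fix an admissible $p$. Take $\kappa,c_1,M$ from Lemma 5 with $r=1$ and $B=2q$, and take $h_0,c_2$ from Lemma 6. Choose $K_*\ge10^4$ and $M'\geq1$ so that
$$2c_2^{-2}K_*^{-1/3}\le\kappa/50,\qquad\sqrt{8/M'}\le\zeta(\kappa/50)/10 .$$
The support lies in the plane of the first two coordinates. Its parts are placed one after another along the diagonal, with disjoint projections on both axes.

*Small $\lambda$.* Fix an integer $K_0\ge\max(M,c_2K_*^2/c_1)$. Take $K_0$ consecutive pairs of diagonal points as blocks of order one. The corners have $\eta=1-p$ and share mass $\kappa/3$ equally. The heavy points have $\eta=p$ and share all mass not assigned elsewhere, which will be at least $1-\kappa$.

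A stump separates at most one pair, so $\sum_i|\Delta_iT|\le2q$. By Lemma 5, with probability at least $0.9$ the excess error is at least $(1-2p)\kappa/6$ for all $\lambda\le c_2K_*^2$.

*Intermediate $\lambda$.* Let $K_1=\lfloor\sqrt{n/M'}\rfloor$ and $K_{j+1}=\lceil K_j^{2/3}\rceil$. Let $J$ be the last index with $K_J\ge K_*$, so that $J\le C\ln\ln n$. Use grids of sizes $K_1,\dots,K_J$ and weights
$$\omega_1=\frac\kappa{50},\qquad\omega_j=\frac1{c_2^2K_j^{1/3}}+\frac\kappa{50J}\quad(2\le j\le J).$$
Since $K_{j+1}\le K_j/8$ for $j\le J$, we have $\sum_j\omega_j\le3\kappa/50$. The grids therefore have total mass below $\kappa/3$.

For large $n$, the interval of Lemma 6 for grid $j$ contains $[c_2K_j^{4/3},c_2K_j^2]$. Since $K_j^{4/3}\le K_{j+1}^2$, these intervals cover $[c_2K_*^2,c_2K_1^2]$.

By the Cauchy–Schwarz inequality, the deviation $D_j$ of grid $j$ satisfies $\mathbb ED_j\le\sqrt{8K_j^2/n}$. Hence $D_1\le\zeta(\omega_1)$ with probability at least $0.9$. For $j\ge2$ we have $\mathbb ED_j\le Cn^{-1/6}$. On the other hand, for every $j$,
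$$\zeta(\omega_j)\ge\zeta\Bigl(\frac\kappa{50J}\Bigr)\ge\frac c{\phi'(C\ln\ln n)\ln\ln n},$$
and the right side is at least a negative power of $\ln n$. By Markov's inequality and the union bound, $D_j\le\zeta(\omega_j)$ for all $j\ge2$ with probability tending to one. Lemma 6 then gives the claimed bound on the whole intermediate range.

*Large $\lambda$.* Add $n$ diagonal points with $\eta=p$, each of mass $\kappa/(3n)$. On the support, the indicator of each is half the difference of two stumps. Since $c_2K_1^2\ge cn$, Lemma 4 covers all remaining $\lambda$.

For large $n$, all these events hold together with probability at least $1/2$. The Bayes label is $1$ only at the $K_0$ corners. The Bayes classifier may thus be taken to be a fixed vote of $2K_0$ stumps and a constant, and $P\in\mathcal P(2K_0,\min(h_0,1-2p))$.

If $\lambda_n$ is fixed in advance and lies in the intermediate range, add $\kappa/50$ to the weight of a grid whose interval contains it. The grids still have total mass below $\kappa/3$, and the bound at $\lambda_n$ becomes a constant. In the other two ranges it is already a constant. ∎

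## 6. The size of the trees

Halfspaces alone satisfy the denseness assumption of [16], so consistency gives no reason to combine them into trees. The next result shows that rates do. Together with Theorem 2, it shows that hinge boosting of trees with halfspace splits has a uniform rate on every $\mathcal P(k,h)$ if and only if $q\ge d$.

**Theorem 5.** *Let $\mathcal C$ be the halfspaces of $\mathbb R^d$ and let $1\le q<d$. Let $\phi$ be the hinge cost or satisfy Assumption 1, and let $p$ be admissible. Let $g^*(x)=1$ exactly when $x_1,\dots,x_{q+1}>0$, and obtain $Y$ by flipping $g^*(X)$ independently with probability $p$. For all large $n$ there is a distribution of $X$ such that, with probability at least $1/2$,*
$$L(\widehat f_n^\lambda)-L^*\ge c\qquad\text{for all }\lambda>0\text{ and all minimizers.}$$

PROOF. Put $r=q+1$ and $R=(r+2)^2$. Consider the blocks
$$x_{i,s}=(s_1R^{-i},s_2R^{-2i},\dots,s_rR^{-ri},0,\dots,0).$$
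On block $i$, an affine function has the form $a_0+\sum_{j=1}^ra_js_jR^{-ij}$. The ratio of the absolute values of two given nonzero terms lies in $[1/(r+1),r+1]$ for at most one $i$.

Outside at most $(r+1)^2$ blocks, therefore, either all terms vanish or one term exceeds the sum of the others in absolute value. On such a block the halfspace depends on at most one $s_j$. So outside at most $q(r+1)^2$ blocks, a tree $T\in\mathcal T_q$ depends on fewer than $r$ of the signs, and $\Delta_iT=0$. Lemma 5 thus applies with $B=2^rq(r+1)^2$.

Take $K=\lfloor n/M\rfloor$ blocks. Spread mass $1-\kappa$ evenly over the heavy points and mass $\kappa/2$ evenly over the corners. The corners are exactly the points of the blocks where $g^*=1$. With probability at least $0.9$, the excess error is at least $(1-2p)\kappa/4$ for all $\lambda\le c_1K$.

Spread the remaining mass evenly over $n$ points of norm $2$ with $x_1<0$. The blocks lie in the unit ball, so a halfspace separates each new point from the rest of the support. Lemma 4 covers $\lambda\ge c_1K$. ∎

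## Appendix

### A. Proof of Lemma 5

Let $z_0$ be the minimizer of $Q$. It is negative because $Q'(0)=(1-2p)\sigma>0$. Put
$$t=\min(\lambda,|z_0|),\qquad\epsilon=2^{-r-1},\qquad I=[-(1+\epsilon)t,-(1-\epsilon)t].$$
Then $-t$ minimizes $Q$ on $[-\lambda,\lambda]$. We compare a minimizer $f$ with the constant $-t\in\lambda\mathcal F_q$.

**Step 1: A gap in the conditional cost.** There is $c_3>0$ such that $Q(z)-Q(-t)\ge c_3t$ at each endpoint $z$ of $I$ that lies in $[-\lambda,\lambda]$. For the right endpoint, convexity shows that the slope of $Q$ over $[-t,-(1-\epsilon)t]$ is at least its slope over $[z_0,(1-\epsilon)z_0]$, which is positive. The left endpoint lies in $[-\lambda,\lambda]$ only if $t=|z_0|$, and then uniqueness of $z_0$ gives the claim.

**Step 2: Most heavy points have $f(x)\in I$.** Call a heavy point $x$ *regular* if $|P_n(x,y)-P(x,y)|\le\kappa P(x,y)$ for both labels. By Chebyshev's inequality, it fails to be regular with probability at most $C/(\kappa^2M)$. Once $\kappa$ is fixed, we can therefore take $M$ so large that, with probability at least $0.9$, at most a fraction $\kappa$ of the heavy points are irregular. We work on this event, which does not involve $\lambda$.

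For a regular point $x$, the function
$$Q_x(z)=\sum_yP_n(x,y)\bigl(\phi(-yz)-\phi(yt)\bigr)$$
is convex and vanishes at $-t$. On $I$ it is within $C\kappa tP(x)$ of $P(x)(Q(z)-Q(-t))$. Thus $Q_x\ge-C\kappa tP(x)$ on $I\cap[-\lambda,\lambda]$. For small $\kappa$, Step 1 and convexity also give $Q_x\ge c_3tP(x)/2$ on $[-\lambda,\lambda]\setminus I$.

All other observations have total empirical mass at most $1-(1-\kappa)^3\le3\kappa$. For each of them, $\phi(-Yf(X))-\phi(Yt)\ge-Ct$. This follows from local Lipschitz continuity if $t=\lambda$, and from $\phi\ge0$ if $t=|z_0|$. Consequently,
$$0\ge A_n(f)-A_n(-t)\ge t\Bigl(\frac{c_3}2P\{X\text{ is regular},\ f(X)\notin I\}-C\kappa\Bigr).$$
Here $c_3$ and $C$ do not depend on $\kappa$. For $\kappa$ small enough, at most $K/4$ blocks contain a heavy point that is irregular or has $f(x)\notin I$.

**Step 3: The corners.** We have $\sum_i|\Delta_if|\le B\lambda$. Hence at most $2B\max(1,\lambda/|z_0|)$ blocks have $|\Delta_if|\ge t/2$. This number is at most $K/4$ if $M\ge8B$ and $c_1=|z_0|/(8B)$.

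At least $K/2$ blocks remain. The coefficients $s_1\cdots s_r$ of the heavy points sum to $-1$. In each remaining block, the value of $f$ at the corner is therefore at most
$$|\Delta_if|-t+(2^r-1)\epsilon t<0 .\qquad∎$$

### B. Proof of Lemma 6

Under Assumption 1, $\phi'$ is positive and tends to $0$ at $-\infty$. Choose $b>0$ with $\phi'(-b)\le\sigma/2$, and put
$$\tau=\phi'(-2b-1),\qquad h_0=\min\bigl(1/100,\ \tau/(4\sigma)\bigr).$$
Let $f$ be a minimizer, and let $H$ be the set of grid points where $f>0$. Define
$$\Gamma=P_n\bigl(\phi'(Z)\mathbb I_{[X\in H,\,Y=-1]}\bigr),\qquad e=K/\lambda+2\sigma D+2\Gamma .$$
We first show that $\Gamma>c_2\omega$. Suppose not. Then $e\le(3+2\sigma)c_2\omega$.

**Step 1: Optimality conditions.** Let $U_s$ be the contribution to $P_nu$ of the grid points of type $s$. On the support, the indicator of a row or column of the grid is half the difference of two stumps. Lemma 3 gives
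$$|U_{00}+U_{01}|,\quad|U_{01}+U_{11}|,\quad|U_{10}+U_{11}|\ \le\ K/\lambda .\tag{2}$$

**Step 2: Types $01$, $10$ and $11$.** At grid points outside $H$,
$$u\ge\sigma Y+\frac\sigma2\mathbb I_{[Y=-1,\ f(X)\le-b]},$$
and the right side is bounded by $\sigma$ in absolute value. On $H$, the negative part of $u$ has empirical integral $\Gamma$.

For $s\in\{01,10\}$, let $\pi_s$ be the fraction of points of type $s$ with $f\le-b$. Then
$$U_s\ge\sigma\omega(\pi_s/4-h_0)-\sigma D-\Gamma,\qquad U_{11}\ge-\sigma h_0\omega-\sigma D-\Gamma .$$
Together with (2), these inequalities give
$$\pi_{01},\pi_{10}\le8h_0+\frac{4e}{\sigma\omega},\qquad U_{00}\ge U_{11}-\frac{2K}\lambda\ge-\frac{\tau\omega}4-2e .\tag{3}$$
Let $\pi_{11}$ be the fraction of points of type $11$ that lie in $H$. Since $\Gamma\ge\sigma(h_0\omega\pi_{11}-D)$, we have $\pi_{11}\le e/(\sigma h_0\omega)$.

**Step 3: Type $00$.** The four points with the same $(i,j)$ form a square. In each square put $\Delta f=f_{00}-f_{01}-f_{10}+f_{11}$. A tree has $\Delta T\ne0$ only if one of its splits separates the columns of the square and another separates its rows. This happens in at most $q^2/4$ squares, so $\sum|\Delta f|\le q^2\lambda$. Hence $|\Delta f|>1$ in at most a fraction $q^2c_2$ of the squares.

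If $f_{01},f_{10}>-b$, $f_{11}\le0$ and $|\Delta f|\le1$, then $f_{00}\ge-2b-1$. For $c_2$ small enough, Step 2 shows that this holds in at least three quarters of the squares. At type $00$ we have $u=-\phi'(f)$, so
$$U_{00}\le-\tau(3\omega/4-D).$$
With (3), this gives $\tau\omega/2\le2e+\tau D$, which is false for $c_2$ small enough. Therefore $\Gamma>c_2\omega$.

**Step 4: The probability of error.** Apply Lemma 3 with $z=2/(c_2\omega)$. It gives
$$c_2\omega<\Gamma\le\phi'(z)P_n(H)+c_2\omega/2 .$$
So $P_n(H)\ge2\zeta(\omega)$, and $P(H)\ge2\zeta(\omega)-D\ge\zeta(\omega)$. On $H$ the classifier disagrees with the Bayes label and $|2\eta-1|\ge h_0$. The excess error is thus at least $h_0\zeta(\omega)$. ∎

## References

[1] N. Alon, A. Gonen, E. Hazan and S. Moran. Boosting simple learners. In *Proc. STOC*, 2021.

[2] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33:233–282, 1983.

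[3] P.L. Bartlett, M.I. Jordan and J.D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.

[4] S. Ben-David, N.H. Bshouty and E. Kushilevitz. A composition theorem for learning algorithms with applications to geometric concept classes. In *Proc. STOC*, 1997.

[5] S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *Proc. ICML*, 2012.

[6] G. Blanchard, G. Lugosi and N. Vayatis. On the rate of convergence of regularized boosting classifiers. *Journal of Machine Learning Research*, 4:861–894, 2003.

[7] J. Błasiok, P. Gopalan, L. Hu, A.T. Kalai and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. In *Proc. ITCS*, 2024.

[8] L. Breiman. Population theory for boosting ensembles. *The Annals of Statistics*, 32:1–11, 2004.

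[9] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4:467–489, 1989.

[10] I. Diakonikolas, R. Impagliazzo, D. Kane, R. Lei, J. Sorrell and C. Tzamos. Boosting in the presence of Massart noise. In *Proc. COLT*, 2021.

[11] X. Goaoc, J. Matoušek, P. Paták, Z. Safernová and M. Tancer. Simplifying inclusion–exclusion formulas. *Combinatorics, Probability and Computing*, 24:438–456, 2015.

[12] L. Gurvits. Linear algebraic proofs of VC-dimension based inequalities. In *Proc. EuroCOLT*, 1997.

[13] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

[14] A.T. Kalai, A.R. Klivans, Y. Mansour and R.A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37:1777–1805, 2008.

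[15] P.M. Long and R.A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

[16] G. Lugosi and N. Vayatis. On the Bayes-risk consistency of regularized boosting methods. *The Annals of Statistics*, 32:30–55, 2004.

[17] Y. Mansour, R. Nock and R.C. Williamson. What killed the convex booster? arXiv:2205.09628, 2022.

[18] R.E. Schapire, Y. Freund, P. Bartlett and W.S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *The Annals of Statistics*, 26:1651–1686, 1998.

[19] R. Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 6:299–300, 1997.

[20] A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, New York, 1996.

[21] A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *Machine Learning*, 102:29–56, 2016.

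[22] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *The Annals of Statistics*, 32:56–85, 2004.
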